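\documentclass[12pt, reqno]{amsart}
\usepackage{geometry}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\T}{\mathbb T^3}
\newcommand{\eps}{\varepsilon}
\newcommand{\dv}{\nabla\cdot}

\title[Leray-Hopf Solutions As Limits Of MFG]
{Leray-Hopf Solutions As Limits Of Mean Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We derive the incompressible Navier-Stokes equations on the three-dimensional
torus from the forward-backward Mean Field Game system of Luo and Song. For a
class of local and nonlocal congestion-averse costs, the system has smooth
solutions for every horizon and all smooth data with positive density, vorticity
included. When the cost becomes stiff and the prescribed density becomes uniform
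at the matching rate, every sequence of solutions has a subsequence converging
strongly to a Leray-Hopf solution, and the price of congestion converges to the
pressure. For the linear local cost, uniform density and a smooth
divergence-free datum, the Navier-Stokes solution is smooth on $[0,T]$ if and
only if the prices stay bounded in $L^2(0,T;H^1)$. In that case the equilibrium
is unique for large stiffness, and we give a convergence rate.
\end{abstract}

\maketitle

\section{Introduction}

Consider the incompressible Navier-Stokes equations (NSE) with viscosity $\nu>0$,
\begin{equation}\label{eq:nse}
\begin{array}{l}
\partial_t u+u\cdot\nabla u=\nu\Delta u-\nabla\pi,\quad t>0,\ x\in\T,\\
\dv u=0,\quad u(0,x)=u_0(x).
\end{array}
\end{equation}
For large data, the global theory of \eqref{eq:nse} rests on the weak solutions
of Leray (\cite{Ler}) and Hopf (\cite{Hop}). A derivation of \eqref{eq:nse} from
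another model, if it is to hold for all data and all times, therefore has to
work at the level of weak solutions. This was done for compressible fluids by
Lions-Masmoudi (\cite{LM}), for lattice gases by Quastel-Yau (\cite{QY}), and
for the Boltzmann equation by Golse and Saint-Raymond (\cite{GSR}).

Luo and Song (\cite{LS}) proposed to approach NSE through the theory of Mean
Field Games (MFG) of \cite[Lasry and Lions]{LL} and
\cite[Huang, Malham\'e, and Caines]{HMC}. With constant viscosity and no
external force, their system is
\begin{equation}\label{eq:ls}
\begin{array}{l}
\partial_t v+v\cdot\nabla v=\nu\Delta v-\nabla p[\rho],
\quad (t,x)\in[0,T]\times\T,\\
\partial_t\rho+\dv(\rho v)+\nu\Delta\rho=0,\\
v(0,x)=v_0(x),\quad \rho(T,x)=\mu(x).
\end{array}
\end{equation}
The game is played in the reversed time $T-t$. The density of the players is
$\rho$, and $-p[\rho]$ is the price they pay per unit time. In \cite{LS}, the
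system is solved when $v_0$ is a gradient and $p[\rho]$ is bounded in $C^2$
uniformly in $\rho$. The resulting flows have no vorticity, and their relation
to \eqref{eq:nse} is an analogy between equations.

In this paper, we prove that \eqref{eq:nse} is a limit of \eqref{eq:ls}. We take
$p[\rho]=-\eps^{-2}\Pi[\rho]$, where $\Pi$ is a monotone congestion cost of one
of the types (L), (N) in Section \ref{s:setting}. The simplest one is
$\Pi[\rho]=\rho-1$. This is the Lasry-Lions sign, which is opposite to that of a
gas pressure. Our results are the following.
\begin{itemize}
\item For each $\eps>0$, the system \eqref{eq:ls} has a smooth solution for all
$T$, all smooth $v_0$, and all smooth positive $\mu$ (Theorem \ref{t:exist}).
These solutions are Nash equilibria of an MFG in which the players travel in
groups with a sufficiently large cohesion cost (Proposition \ref{p:game}).
\item If $\eps\to0$ and $\mu=1+O(\eps)$, any sequence of solutions has a
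subsequence converging strongly to a Leray-Hopf solution of \eqref{eq:nse} on
the whole interval $[0,T]$ (Theorem \ref{t:main}). The datum $v_0$ need not be
small or divergence-free.
\item For $\Pi[\rho]=\rho-1$, $\mu=1$, and smooth divergence-free $v_0$, the
solution of \eqref{eq:nse} is smooth on $[0,T]$ exactly when the prices remain
bounded in $L^2(0,T;H^1)$. The equilibrium is then unique for small $\eps$ and
converges at rate $\eps$ (Theorem \ref{t:reg}).
\end{itemize}

The limit is not a variant of the low Mach number limit. The problem
\eqref{eq:ls} has data at both ends of the time interval, and its decreasing
energy is the kinetic energy \emph{minus} the congestion energy. Both terms could
be large at the same moment, so the bound in $L^\infty(0,T;L^2)$, from which
constructions of weak solutions usually start, is not available. The dissipation
also degenerates where $\rho$ is small. On the other hand, the acoustic modes of
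\eqref{eq:ls} do not oscillate: half of them decay forward in time and half
backward. We use this to show that the congestion energy tends to zero in
$L^1(0,T)$, which restores the energy inequality in the limit. It also gives
strong convergence for ill-prepared data, whereas in the periodic setting of
\cite{LM} sound waves persist.

Let us describe the closest earlier work. Stochastic representations of
\eqref{eq:nse} were given by Constantin-Iyer (\cite{CI}), and through
forward-backward SDEs by Cruzeiro-Shamarova (\cite{CS}) and Delbaen-Qiu-Tang
(\cite{DQT}). Control problems related to \eqref{eq:nse} are studied in
\cite{ACLZ, LiLiu}. In these formulations incompressibility is built into the
model. The pressure appears as a limit of congestion prices in
Cardaliaguet-M\'esz\'aros-Santambrogio (\cite{CMS}), for first order games with
gradient velocity. For gradient data, smooth solutions of \eqref{eq:ls} with a
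local cost come from the Hopf-Cole transformation (\cite{CLLP}), which is lost
in the presence of vorticity. The quantum Navier-Stokes system is an initial
value problem of a similar form, with the gas sign. Its global regularity in
three dimensions was proved by Huang-Meng-Zhang (\cite{HMZ}) for adiabatic
exponents $\gamma<7/3$, and later for $\gamma<8/3$, see \cite{HM}. Our growth
condition corresponds to $\gamma<3$. We know of no earlier derivation of
Leray-Hopf solutions from equilibria of an MFG.

Several of our tools are borrowed. For gradient data, our energy identity is a
form of the second order estimate of \cite{LL}. The bound on $\sqrt\rho$ is of
the kind used for quantum fluids in \cite{Jun}. The maximum estimate uses the
adjoint method of Evans (\cite{Eva}), and the forward and backward decay is the
mechanism behind the turnpike property in \cite{CLLP}.

\section{The main result}

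\subsection{Notations}

Let $\T=\mathbb R^3/\mathbb Z^3$ and $Q=(0,T)\times\T$. The symbols $\int$ and
$\iint$ without limits are integrals over $\T$ and $Q$. We write $\|\cdot\|_q$
for the norm of $L^q(\T)$ and $L^qX$ for $L^q(0,T;X)$. Fourier coefficients are
$\hat f_k=\int fe^{-2\pi ik\cdot x}$, and
$\|f\|_{H^s}^2=\sum_k(1+4\pi^2|k|^2)^s|\hat f_k|^2$. Our convention for tensors
is $(\dv(a\otimes b))_j=\sum_i\partial_i(a_ib_j)$. The orthogonal projection of
$L^2$ onto divergence-free fields is $\mathsf P$.

A \emph{Leray-Hopf solution} of \eqref{eq:nse} is a divergence-free field
$u\in L^2H^1$, weakly continuous in $L^2$ with $u(0)=u_0$, which solves
\eqref{eq:nse} in distributions and satisfies
\begin{equation}\label{eq:ei}
\frac12\|u(t_2)\|_2^2+\nu\int_{t_1}^{t_2}\|\nabla u\|_2^2\,dt
\le\frac12\|u(t_1)\|_2^2,\quad \forall t_2\in[t_1,T],
\end{equation}
for $t_1=0$ and for almost every $t_1$. The pressure $\pi$ is normalized to have
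zero mean in $x$. We use three classical facts, see \cite{RRS}. A smooth
divergence-free datum has a smooth solution on a maximal interval $[0,T^*)$.
Every Leray-Hopf solution with that datum coincides with it before $T^*$. If
$T^*<\infty$, then $\|u(t)\|_4$ is unbounded on $[0,T^*)$.

\subsection{The problem setting and the main result}\label{s:setting}

We study \eqref{eq:ls} with
\begin{equation}\label{eq:p}
p[\rho]=-\eps^{-2}\,\Pi[\rho],\qquad \eps>0,
\end{equation}
where the congestion cost $\Pi$ is of one of two types.
\begin{itemize}
\item[(L)] $\Pi[\rho]=g(\rho)$, where $g\in C^\infty([0,\infty))$, $g(1)=0$,
$g'(1)=1$, and
$$c\le g'(z)\le C(1+z)^\beta\quad\hbox{for some }c,C>0\hbox{ and }\beta<1.$$
In this case we set $s=0$.
\item[(N)] $\Pi[\rho]=(1-\Delta)^{-s}(\rho-1)$ for some $s>0$.
\end{itemize}
Recall that $(1-\Delta)^{-s}$ is the convolution with a probability density, the
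periodic Bessel kernel. A \emph{smooth solution} is a pair
$(\rho,v)\in C^\infty([0,T]\times\T)$ with $\rho>0$ which solves the system.

\begin{theorem}\label{t:exist}
Assume (L) or (N), and let $\nu,T,\eps>0$. For every smooth vector field $v_0$
and every smooth positive probability density $\mu$, the system
\eqref{eq:ls}, \eqref{eq:p} has a smooth solution.
\end{theorem}

For the limit, let $v_0\in L^2(\T,\mathbb R^3)$. We take smooth fields
$v_0^\eps$ and smooth positive probability densities $\mu^\eps$ such that, as
$\eps\to0$,
\begin{equation}\label{eq:data}
\|v_0^\eps-v_0\|_2\to0,\qquad
\eps\|v_0^\eps\|_{C^{\lceil s\rceil}}^2\to0,\qquad
\|\mu^\eps-1\|_{C^1}=O(\eps).
\end{equation}
Such $v_0^\eps$ are obtained by mollifying $v_0$ slowly enough. If $v_0$ is
smooth, one can take $v_0^\eps=v_0$. Our main result is the following.

\begin{theorem}\label{t:main}
Assume (L) or (N), and let $\nu,T>0$. Along a sequence $\eps\to0$, let
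$(\rho^\eps,v^\eps)$ be any smooth solutions of \eqref{eq:ls}, \eqref{eq:p} with
data satisfying \eqref{eq:data}. Then there is a Leray-Hopf solution $(u,\pi)$
of \eqref{eq:nse} on $[0,T]$ with $u_0=\mathsf Pv_0$ such that, along a
subsequence,
$$
\rho^\eps\to1\ \hbox{ in }C([0,T];L^2),\quad
\sqrt{\rho^\eps}\,v^\eps\to u\ \hbox{ in }L^2(Q),\quad
p[\rho^\eps]\to\pi\ \hbox{ in }\mathcal D'(Q).
$$
\end{theorem}

The equilibria are smooth whether or not their limit is. The next theorem shows
that their prices tell the two cases apart.

\begin{theorem}\label{t:reg}
Let $\Pi[\rho]=\rho-1$ and $\mu=1$, and let $v_0$ be smooth and divergence-free.
Let $u$ be the smooth solution of \eqref{eq:nse} with $u_0=v_0$, and $T^*$ its
maximal time of existence.
\begin{enumerate}
\item If $T<T^*$, there are $\eps_0,C>0$ such that for $\eps\le\eps_0$ the
system \eqref{eq:ls}, \eqref{eq:p} has exactly one smooth solution, and
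$$\|v^\eps-u\|_{L^2H^1}\le C\eps,\qquad \|p[\rho^\eps]\|_{L^2H^1}\le C.$$
\item If $T\ge T^*$, then $\|p[\rho^\eps]\|_{L^2L^4}\to\infty$, and hence
$\|p[\rho^\eps]\|_{L^2H^1}\to\infty$, as $\eps\to0$, for every choice of smooth
solutions.
\end{enumerate}
\end{theorem}

\subsubsection{Example}
For $s>3$, the Bessel kernel is of class $C^3$, so (N) is one of the integral
couplings in the example of \cite{LS}. By Theorem \ref{t:main}, a single such
kernel produces NSE when its strength tends to infinity. It need not concentrate.

Vorticity is essential here. If $v_0=\nabla h$ as in \cite{LS}, then
$\mathsf Pv_0=0$, and \eqref{eq:ei} shows that the limit is the fluid at rest.

If $v_0$ is smooth, divergence-free, and independent of $x_3$, then $T^*=\infty$.
So the first part of Theorem \ref{t:reg} applies to such data for every $T$,
whatever their size.

\section{Analysis}

We first identify the game behind \eqref{eq:ls} for rotational data. We then
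prove the a priori estimates and the three theorems, in the order in which they
were stated.

\subsection{Probabilistic setting of MFG}

Let $p=p[\rho]$ and $n=n[\rho]>0$ be smooth functions of $(t,x)$, the second
being a diffusivity. All functions are extended periodically to $\mathbb R^3$,
and $\tau=T-t$ is the time of the game.

The players travel in independent groups. The members of a group start at the
same point $X_0$, with density $\mu$ on the unit cube, and share a Brownian
motion $W$ independent of $X_0$. If the group uses the feedback $-v$, its center
follows
$$dX_\tau=-v(T-\tau,X_\tau)\,d\tau+\sqrt{2n(T-\tau,X_\tau)}\,dW_\tau.$$
A single member may use any square integrable control $\alpha$ that is
progressively measurable for the filtration $(\mathcal F_\tau)$ generated by
$(X_0,W)$. This does not affect $X$ or $\rho$. The position of that member is
$$dZ_\tau=\alpha_\tau\,d\tau+\sqrt{2n(T-\tau,X_\tau)}\,dW_\tau,\quad Z_0=X_0,$$
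and the cost is
\begin{align*}
J(\alpha)=\mathbb E\Big[&\int_0^T\Big(\frac12|\alpha_\tau|^2-p(T-\tau,Z_\tau)
+\frac\lambda2|Z_\tau-X_\tau|^2\Big)d\tau\\
&+v_0(X_T)\cdot(Z_T-X_T)\Big].
\end{align*}
The running cost is that of \cite{LS}, plus a cohesion cost of strength
$\lambda\ge0$. The terminal cost depends on the center of the group, and this
allows $v_0$ to be rotational.

\begin{definition}
A smooth pair $(\rho,v)$ with $\rho>0$ is a Nash equilibrium if $X_\tau$ has
density $\rho(T-\tau)$ on $\T$ for all $\tau$, and the control
$\alpha^*_\tau=-v(T-\tau,X_\tau)$ minimizes $J$.
\end{definition}

The next statement is an instance of the stochastic maximum principle. The
forward-backward SDE in its proof is of the type used in \cite{LS, CS, DQT}.

\begin{proposition}[Verification theorem]\label{p:game}
For any $\lambda\ge0$, a Nash equilibrium satisfies $v(0)=v_0$, $\rho(T)=\mu$, and
\begin{equation}\label{eq:gen}
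\partial_tv+v\cdot\nabla v=n\Delta v-\nabla p,\qquad
\partial_t\rho+\dv(\rho v)+\Delta(n\rho)=0.
\end{equation}
Conversely, a smooth solution of this problem is a Nash equilibrium for every
$\lambda\ge\sup|\nabla^2p|$.
\end{proposition}

\begin{proof}
The condition on the law of $X$ is equivalent to the second equation with
$\rho(T)=\mu$, since this is the Fokker-Planck equation of $X$ in reversed time.
Put
$$Y_\tau=v(T-\tau,X_\tau),\quad
\bar Y_\tau=\mathbb E\Big[v_0(X_T)-\int_\tau^T\nabla p(T-\tau',X_{\tau'})\,d\tau'
\,\Big|\,\mathcal F_\tau\Big].$$
For $\alpha=\alpha^*+\vartheta$, we have
$Z_\tau-X_\tau=\Theta_\tau:=\int_0^\tau\vartheta$. Fubini's theorem gives
\begin{align*}
J(\alpha)-J(\alpha^*)={}&\mathbb E\int_0^T\vartheta\cdot(\bar Y-Y)\,d\tau\\
&+\mathbb E\int_0^T\Big(\frac{|\vartheta|^2+\lambda|\Theta|^2}2
-p(X+\Theta)+p(X)+\nabla p(X)\cdot\Theta\Big)d\tau.
\end{align*}
The second line is $O(\mathbb E\int_0^T|\vartheta|^2)$, and it is nonnegative if
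$\lambda\ge\sup|\nabla^2p|$. Hence $Y=\bar Y$ is necessary for optimality, and
sufficient for such $\lambda$. The identity $Y=\bar Y$ means that $Y_T=v_0(X_T)$
and that $Y_\tau-\int_0^\tau\nabla p(T-\tau',X_{\tau'})\,d\tau'$ is a martingale.
By It\^o's formula and $\rho>0$, this is equivalent to the first equation of
\eqref{eq:gen} with $v(0)=v_0$.
\end{proof}

With $n=\nu$, the system \eqref{eq:gen} is \eqref{eq:ls}.

\subsection{Estimates on the energy and the density}

From now on, $(\rho,v)$ is a smooth solution of \eqref{eq:ls}, \eqref{eq:p}, and
we omit the index $\eps$. Then $\int\rho=1$ at all times. Put
$$r=\rho-1,\qquad \mathcal L=\partial_t+v\cdot\nabla-\nu\Delta,$$
so that $\mathcal Lv=\eps^{-2}\nabla\Pi[\rho]$. For every smooth function $f$ and
vector field $w$, the equation of $\rho$ gives
\begin{gather}
\frac d{dt}\int\rho f=\int\rho\,\mathcal Lf,\label{eq:dual}\\
\partial_t(\rho w)-\nu\Delta(\rho w)
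=\rho\,\mathcal Lw-\dv(\rho v\otimes w+2\nu\nabla\rho\otimes w).\label{eq:cons}
\end{gather}
Let $F(z)=\int_1^zg$ in case (L). We define the functions of time
$$E=\frac12\int\rho|v|^2,\qquad I=\int\frac{|\nabla\rho|^2}\rho,\qquad
D=\eps^{-2}\int\nabla\rho\cdot\nabla\Pi[\rho],$$
and the congestion energy
$$G=\eps^{-2}\int F(\rho)\ \hbox{ in case (L)},\qquad
G=\frac12\eps^{-2}\|r\|_{H^{-s}}^2\ \hbox{ in case (N)}.$$
In both cases,
\begin{equation}\label{eq:coer}
G\ge c\,\eps^{-2}\|r\|_{H^{-s}}^2,\qquad
D\ge c\,\eps^{-2}\|\nabla r\|_{H^{-s}}^2.
\end{equation}

\begin{lemma}\label{l:energy}
We have
\begin{equation}\label{eq:en}
\frac d{dt}(E-G)+\nu\int\rho|\nabla v|^2+\nu D=0,
\end{equation}
and therefore
\begin{equation}\label{eq:en2}
E(T)+G(0)+\nu\iint\rho|\nabla v|^2+\nu\int_0^TD\,dt=E(0)+G(T).
\end{equation}
Moreover, with $C$ depending only on $\nu$ and $T$,
\begin{equation}\label{eq:fisher}
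\|\sqrt\rho\|_{L^\infty H^1}^2+\|\sqrt\rho\|_{L^2H^2}^2
\le C\big(1+I(T)+E(0)+G(T)\big).
\end{equation}
\end{lemma}

\begin{proof}
Using \eqref{eq:dual} with $f=|v|^2/2$, and then the equation of $\rho$, we get
\begin{align*}
E'&=\eps^{-2}\int\rho v\cdot\nabla\Pi[\rho]-\nu\int\rho|\nabla v|^2,\\
G'&=\eps^{-2}\int\Pi[\rho]\,\partial_t\rho
=\eps^{-2}\int\rho v\cdot\nabla\Pi[\rho]+\nu D.
\end{align*}
This proves \eqref{eq:en} and \eqref{eq:en2}.

The function $\ell=\log\rho$ solves
$\partial_t\ell+v\cdot\nabla\ell+\dv v+\nu\Delta\ell+\nu|\nabla\ell|^2=0$. Hence,
summing over repeated indices,
\begin{align*}
\mathcal L|\nabla\ell|^2={}&-2\,\partial_i\ell\,\partial_j\ell\,\partial_iv_j
-2\,\partial_i\ell\,\partial_{ij}v_j\\
&-4\nu\,\partial_i\ell\,(\partial_i\Delta\ell+\partial_j\ell\,\partial_{ij}\ell)
-2\nu|\nabla^2\ell|^2.
\end{align*}
Multiply by $\rho$ and integrate by parts, using
$\partial_{ij}\rho=\rho(\partial_{ij}\ell+\partial_i\ell\,\partial_j\ell)$ and
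$\rho(\partial_i\Delta\ell+\partial_j\ell\,\partial_{ij}\ell)
=\partial_j(\rho\,\partial_{ij}\ell)$. By \eqref{eq:dual},
$$I'=2\nu\int\rho|\nabla^2\ell|^2+2\int\rho\,\partial_{ij}\ell\,\partial_iv_j
\ge\nu\int\rho|\nabla^2\ell|^2-\frac1\nu\int\rho|\nabla v|^2.$$
Integrating from $t$ to $T$ and using \eqref{eq:en2}, we bound $\sup_tI$ and
$\iint\rho|\nabla^2\ell|^2$ by the right side of \eqref{eq:fisher}. Finally,
$$\int\rho|\nabla\ell|^4=-\int\rho\,\dv(|\nabla\ell|^2\nabla\ell)
\le4\int\rho|\nabla\ell|^2|\nabla^2\ell|,$$
so $\int\rho|\nabla\ell|^4\le16\int\rho|\nabla^2\ell|^2$. Since
$I=4\|\nabla\sqrt\rho\|_2^2$ and
$\nabla^2\sqrt\rho=\sqrt\rho\,(\frac12\nabla^2\ell+\frac14\nabla\ell\otimes\nabla\ell)$,
the estimate \eqref{eq:fisher} follows.
\end{proof}

\subsection{Estimates on the velocity and the proof of Theorem \ref{t:exist}}

We use the following case of Aronson's estimate (\cite{Aro}). If $|b|\le1$, the
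fundamental solution of $\partial_\tau\sigma=\nu\Delta\sigma+\dv(\sigma b)$ on
$\mathbb R^3$ is at most $C\tau^{-3/2}e^{-|x-y|^2/(C\tau)}$ for time lags
$0<\tau\le1$, with $C=C(\nu)$.

Now let $M=1+\sup_Q|v|$, and let $\sigma$ be a smooth periodic solution of
\begin{equation}\label{eq:adj}
\partial_t\sigma+\dv(\sigma v)+\nu\Delta\sigma=0.
\end{equation}
After reversing time and rescaling space by $M$ and time by $M^2$, the drift is
bounded by $1$. The Gaussian bound is invariant under this scaling, so Young's
inequality on $\T$ gives
\begin{equation}\label{eq:aron}
\|\sigma(t)\|_{q_2}\le C\tau^{-\frac32(\frac1{q_1}-\frac1{q_2})}
\|\sigma(t+\tau)\|_{q_1}
\end{equation}
for $0<\tau\le M^{-2}$ and $1\le q_1\le q_2\le\infty$, with $C$ independent of $M$.

\begin{lemma}\label{l:max}
The number $M$ is bounded by a constant depending only on $\nu,T,\Pi,\mu$ and on
upper bounds for $\eps^{-2}$ and $\|v_0\|_\infty$. The same holds for $\sup_Q\rho$.
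\end{lemma}

\begin{proof}
In this proof, $C$ has the dependence described in the statement. We may assume
$\beta\in[1/2,1)$ in case (L), and we put $\beta=1/2$ in case (N).

Let $A(t)=\|\sqrt{\rho(t)}\|_{H^2}$. Since $E(0)\le\frac12\|v_0\|_\infty^2$, the
estimate \eqref{eq:fisher} gives $\int_0^TA^2dt\le C$ and
$\|\rho\|_{L^\infty L^3}\le C$. Agmon's inequality
$\|f\|_\infty^2\le C\|f\|_{H^1}\|f\|_{H^2}$ gives $\|\rho(t)\|_\infty\le CA(t)$.
Next, apply \eqref{eq:aron} to $\rho$ with $q_2=\infty$. If $T-t\ge M^{-2}$, take
$q_1=3$ and $\tau=M^{-2}$. Otherwise, take $q_1=\infty$ and $\tau=T-t$. We obtain
\begin{equation}\label{eq:rhomax}
1\le\|\rho(t)\|_\infty\le C\min\{M,A(t)\}.
\end{equation}
In case (L), we have $|\nabla\Pi[\rho]|\le C(1+\rho)^\beta|\nabla\rho|$, and in
case (N), we have $\|\nabla\Pi[\rho]\|_6\le\|\nabla\rho\|_6$. Since
$\nabla\rho=2\sqrt\rho\,\nabla\sqrt\rho$, both cases give
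\begin{equation}\label{eq:gradp}
\|\nabla p\|_6\le C\|\rho\|_\infty^{\beta+1/2}A
\le C\min\{M^{\beta+1/2}A,\ M^{\beta-1/2}A^2\}.
\end{equation}

Fix $t_0\in(0,T]$, and let $\sigma$ solve \eqref{eq:adj} on $[0,t_0]$, where
$\sigma(t_0)$ is an arbitrary smooth probability density. Each $\sigma(t)$ is a
probability density, so \eqref{eq:aron} yields
$$\|\sigma(t)\|_{6/5}\le C\max\{(t_0-t)^{-1/4},M^{1/2}\}.$$
As in \eqref{eq:dual}, we have $\frac d{dt}\int\sigma v=-\int\sigma\nabla p$. Use
the first bound of \eqref{eq:gradp} for $t_0-t\le M^{-2}$, and the second one for
the other times. Then
\begin{align*}
\Big|\int\sigma(t_0)v(t_0)\Big|
&\le\|v_0\|_\infty
+CM^{\beta+1/2}\Big(\int_0^{M^{-2}}\frac{d\tau}{\sqrt\tau}\Big)^{1/2}\|A\|_{L^2}
+CM^{\beta}\|A\|_{L^2}^2\\
&\le C+CM^\beta.
\end{align*}
Since $t_0$ and $\sigma(t_0)$ are arbitrary, $M\le C+CM^\beta$. As $\beta<1$,
this bounds $M$, and then \eqref{eq:rhomax} bounds $\rho$.
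\end{proof}

\begin{proof}[Proof of Theorem \ref{t:exist}]
We use the Schauder and $L^q$ estimates for linear parabolic equations
(\cite{LSU}). Let $\mathcal C^a$ be the parabolic H\"older space on $\bar Q$ of
order $a$ in $x$ and $a/2$ in $t$. Given a field $b\in\mathcal C^{3/2}$, solve
$$\partial_t\rho+\dv(\rho b)+\nu\Delta\rho=0,\quad\rho(T)=\mu.$$
The solution is positive and belongs to $\mathcal C^{5/2}$. Then let $\Phi[b]$ be
the solution $v\in\mathcal C^{5/2}$ of
$$\partial_tv+b\cdot\nabla v-\nu\Delta v=\eps^{-2}\nabla\Pi[\rho],\quad v(0)=v_0.$$
By the Schauder estimates, $\Phi$ is a continuous and compact map of
$\mathcal C^{3/2}$ into itself.

Suppose that $v=\theta\Phi[v]$ with $0<\theta\le1$. Then $(\rho,v)$ solves
\eqref{eq:ls}, \eqref{eq:p} with $\theta\eps^{-2}$ and $\theta v_0$ in place of
$\eps^{-2}$ and $v_0$. It is smooth by repeated use of the Schauder estimates.
Lemma \ref{l:max} bounds $v$ and $\rho$ in $L^\infty(Q)$, uniformly in $\theta$.
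The heat equation $\partial_t\rho+\nu\Delta\rho=-\dv(\rho v)$ then bounds
$\nabla\rho$, and hence $\nabla\Pi[\rho]$, in $L^q(Q)$ for every $q<\infty$.
Therefore $v$ is bounded in $W^{2,1}_q(Q)$, which embeds into $\mathcal C^{3/2}$
for $q>10$. By the Leray-Schauder theorem, $\Phi$ has a fixed point, and it gives
a smooth solution.
\end{proof}

\subsection{Estimates on the congestion energy}\label{s:cong}

In this subsection and the next, we are in the setting of Theorem \ref{t:main},
with $\eps$ small. Constants are independent of $\eps$ and of the chosen
solution, and $C_k$ may depend on $k\in\mathbb Z^3$.

By \eqref{eq:coer} and \eqref{eq:data},
$$\Big|E(0)-\frac12\|v_0^\eps\|_2^2\Big|
\le\|r(0)\|_{H^{-s}}\big\||v_0^\eps|^2\big\|_{H^s}\le o(1)\,G(0)^{1/2},$$
and $G(T)+I(T)\le C$. So \eqref{eq:en2} first bounds $G(0)$, and then Lemma
\ref{l:energy} gives
\begin{equation}\label{eq:unif}
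\begin{gathered}
(E+G)(0)+(E+G)(T)+\iint\rho|\nabla v|^2+\int_0^TD\,dt\le C,\\
\|\sqrt\rho\|_{L^\infty H^1}+\|\sqrt\rho\|_{L^2H^2}+\|\rho\|_{L^\infty L^3}\le C.
\end{gathered}
\end{equation}
Let $m=\rho v$. Since $\|r(0)\|_{H^{-s}}\le C\eps$, we also have
\begin{equation}\label{eq:init}
E(0)\to\frac12\|v_0\|_2^2,\qquad m(0)\to v_0\ \hbox{ in }\mathcal D'(\T).
\end{equation}

At intermediate times, \eqref{eq:en} controls only $E-G$. To separate the two
terms, put
$$a_k=(1+4\pi^2|k|^2)^{-s},\qquad y_k=\eps^{-1}\sqrt{a_k}\,\hat r_k,\qquad
B=\sum_k|k|\,|y_k|^2.$$
Note that $y_0=0$. By \eqref{eq:coer},
\begin{equation}\label{eq:BD}
\sum_k|y_k|^2\le CG,\qquad B\le\sum_k|k|^2|y_k|^2\le CD.
\end{equation}
In particular $\int_0^TB\,dt\le C$. By \eqref{eq:cons},
\begin{equation}\label{eq:mom}
\partial_tm-\nu\Delta m-\eps^{-2}\nabla(1-\Delta)^{-s}r
=S:=R-\dv(\rho v\otimes v+2\nu\nabla\rho\otimes v),
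\end{equation}
where $R=\eps^{-2}\big(\rho\nabla\Pi[\rho]-\nabla(1-\Delta)^{-s}r\big)$.

\begin{lemma}\label{l:B}
At each time,
\begin{gather}
G+\big\|p[\rho]+\eps^{-2}(1-\Delta)^{-s}r\big\|_1\le CB,\qquad
|\hat R_k|\le C(1+|k|)^{s+1}B,\label{eq:B1}\\
E\le C(1+B),\qquad |\hat m_k|+|y_k|+|\hat S_k|\le C_k(1+B).\label{eq:B2}
\end{gather}
\end{lemma}

\begin{proof}
In case (L), we have $R=\eps^{-2}\nabla\big(\rho g(\rho)-F(\rho)-r\big)$. By
Taylor's formula for $\rho\le2$, and by the growth condition for $\rho\ge2$,
$$F(\rho)+|g(\rho)-r|+|\rho g(\rho)-F(\rho)-r|\le C(r^2+|r|^3).$$
The bound on $\|\rho\|_3$ and the embedding $H^{1/2}\subset L^3$ give
$$\int(r^2+|r|^3)\le C\|r\|_3^2\le C\eps^2B,$$
and \eqref{eq:B1} follows.

In case (N), we have $G=\frac12\sum|y_k|^2\le B$, and the $L^1$ norm in
\eqref{eq:B1} is zero. Also $R=\eps^{-2}r\nabla\Pi[\rho]$, so
$$\hat R_k=2\pi i\sum_{l\ne0,k}l\,(a_l/a_{k-l})^{1/2}\,y_l\,y_{k-l}.$$
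In this sum, $(a_l/a_{k-l})^{1/2}\le C(1+|k|)^s$ and $|l|\le(1+|k|)|k-l|$. Each
term is thus at most $C(1+|k|)^{s+1}|l|^{1/2}|y_l|\,|k-l|^{1/2}|y_{k-l}|$, and the
Cauchy-Schwarz inequality gives \eqref{eq:B1}.

Since $E-G$ is nonincreasing, $E\le E(0)+G\le C(1+B)$. The rest of \eqref{eq:B2}
follows from $\|m\|_1^2\le2E$, $|y_k|^2\le B$, and
$\|\nabla\rho\otimes v\|_1^2\le2IE\le CE$.
\end{proof}

The acoustic modes are controlled by the next elementary lemma.

\begin{lemma}\label{l:ode}
Let $\omega>0$, and let $\xi,y\in C^1([0,T],\mathbb C)$ satisfy
$$|\xi'+\omega y|+|y'+\omega\xi|\le h.$$
Put $b=|\xi(0)|+|y(0)|+|\xi(T)|+|y(T)|$. Then
\begin{gather*}
\|\xi\|_{L^2(0,T)}+\|y\|_{L^2(0,T)}\le2\omega^{-1/2}\big(b+\|h\|_{L^1(0,T)}\big),\\
|\xi(0)-y(0)|\le e^{-\omega T}b+\int_0^Te^{-\omega t}h(t)\,dt.
\end{gather*}
\end{lemma}

\begin{proof}
The functions $z_\pm=\xi\pm y$ satisfy $|z_\pm'\pm\omega z_\pm|\le h$.
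Integrating $z_+$ forward and $z_-$ backward, we get
\begin{align*}
|z_+(t)|&\le e^{-\omega t}b+\int_0^te^{-\omega(t-\tau)}h(\tau)\,d\tau,\\
|z_-(t)|&\le e^{-\omega(T-t)}b+\int_t^Te^{-\omega(\tau-t)}h(\tau)\,d\tau.
\end{align*}
Young's inequality gives the first claim, and the bound on $z_-(0)$ is the second.
\end{proof}

\begin{proposition}\label{p:key}
For $k\ne0$, let $\xi_k=i|k|^{-1}k\cdot\hat m_k$. As $\eps\to0$,
$$\|\xi_k\|_{L^2(0,T)}\to0,\qquad \int_0^TB\,dt\to0,\qquad
\limsup\,(E-G)(0)\le\frac12\|\mathsf Pv_0\|_2^2.$$
\end{proposition}

\begin{proof}
Let $\kappa=2\pi|k|$ and $\omega=\eps^{-1}\kappa\sqrt{a_k}$. From \eqref{eq:mom}
and $\partial_tr+\dv m+\nu\Delta r=0$, we obtain
\begin{equation}\label{eq:modes}
\xi_k'+\omega y_k=-\nu\kappa^2\xi_k+i|k|^{-1}k\cdot\hat S_k,\qquad
y_k'+\omega\xi_k=\nu\kappa^2y_k.
\end{equation}
By \eqref{eq:B2}, Lemma \ref{l:ode} applies with $h=C_k(1+B)$, which is bounded
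in $L^1(0,T)$. The boundary term $b$ is bounded by \eqref{eq:unif}, because
$|\xi_k|^2+|y_k|^2\le C(E+G)$. Hence
$$\int_0^T(|\xi_k|^2+|y_k|^2)\,dt\le C_k\eps.$$
Splitting the sum that defines $B$ at $|k|=N$, and using \eqref{eq:BD}, we get
$$\int_0^TB\,dt\le C_N\eps+\frac CN\int_0^TD\,dt\le C_N\eps+\frac CN.$$
Since $N$ is arbitrary, the first two claims follow.

The second estimate of Lemma \ref{l:ode} now gives
$$|\xi_k(0)-y_k(0)|\le Ce^{-\omega T}+C_k\Big(\frac1\omega+\int_0^TB\,dt\Big)\to0.$$
By \eqref{eq:init}, it follows that
$y_k(0)\to\hat\zeta_k:=i|k|^{-1}k\cdot(\hat v_0)_k$. These numbers are the Fourier
coefficients of a function $\zeta$ with zero mean, and
$\|\zeta\|_2^2=\|v_0\|_2^2-\|\mathsf Pv_0\|_2^2$. In view of \eqref{eq:init}, it
remains to prove that
\begin{equation}\label{eq:G0}
\liminf G(0)\ge\frac12\|\zeta\|_2^2.
\end{equation}
In case (N), this is Fatou's lemma. In case (L), the functions $r(0)/\eps$ are
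bounded in $L^2$, so they converge weakly to $\zeta$. Let $\zeta^\eps$ equal
$r(0)/\eps$ where $|r(0)|\le\sqrt\eps$, and zero elsewhere. Then
$$\|\zeta^\eps-r(0)/\eps\|_1\le\eps^{-3/2}\|r(0)\|_2^2\le C\sqrt\eps,$$
so $\zeta^\eps$ also converges weakly to $\zeta$ in $L^2$. Since $F\ge0$,
$F(1)=F'(1)=0$, and $F''(1)=1$, we have
$G(0)\ge(\frac12-C\sqrt\eps)\|\zeta^\eps\|_2^2$. This proves \eqref{eq:G0}.
\end{proof}

\subsection{The proof of the main result}\label{s:proof}

We prove Theorem \ref{t:main} in four steps.

\medskip\noindent\emph{Step 1. The density.}
By \eqref{eq:unif}, the density is bounded in $L^\infty W^{1,3/2}$. By
\eqref{eq:B2}, the momentum $m$ is bounded in $L^2L^1$, so $\partial_t\rho$ is
bounded in $L^2H^{-3}$. The embedding $W^{1,3/2}\subset L^2$ is compact, and the
Aubin-Lions lemma shows that $\rho$ is precompact in $C([0,T];L^2)$. Since
$\|r\|_{L^2H^{-s}}\le C\eps$, we have $\rho\to1$ in $C([0,T];L^2)$.

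The same holds for $\sqrt\rho$, because $|\sqrt\rho-1|\le|\rho-1|$. Interpolation
with the bound in $L^2H^2$ gives
\begin{equation}\label{eq:sqrt}
\sqrt\rho\to1\quad\hbox{in }L^2H^{7/4},
\hbox{ and hence in }L^2H^1\hbox{ and }L^2L^\infty.
\end{equation}
Call a time \emph{good} if $1/2\le\rho\le2$ on all of $\T$ at that time, and let
$\mathcal N$ be the set of the other times. By \eqref{eq:sqrt}, we have
$|\mathcal N|\to0$.

\medskip\noindent\emph{Step 2. The velocity.}
Let $\tilde v$ equal $v$ at good times and zero on $\mathcal N$. It is bounded in
$L^2H^1$. By \eqref{eq:B2},
$$\|\sqrt\rho\,v-\tilde v\|_{L^2(Q)}^2
\le C\int_{\mathcal N}(1+B)\,dt
+C\int_0^T\min\{1,\|\sqrt\rho-1\|_\infty^2\}(1+B)\,dt.$$
The right side tends to zero by \eqref{eq:sqrt} and Proposition \ref{p:key}. Also
$m-\sqrt\rho\,v=(\sqrt\rho-1)\sqrt\rho\,v\to0$ in $L^2L^1$. So each Fourier
coefficient of $m-\tilde v$ tends to zero in $L^2(0,T)$.

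For $k\ne0$, the component of $\hat m_k$ along $k$ has modulus $|\xi_k|$, and
tends to zero in $L^2(0,T)$. The gradient term in \eqref{eq:mom} does not act on
the component orthogonal to $k$, or on $\hat m_0$. These are therefore bounded in
$W^{1,1}(0,T)$ by \eqref{eq:B2}, and precompact in $L^2(0,T)$.

Along a diagonal subsequence, every Fourier coefficient of $\tilde v$ thus
converges in $L^2(0,T)$. Together with the bound in $L^2H^1$, this gives a
divergence-free field $u\in L^2H^1$ such that
\begin{equation}\label{eq:conv}
\tilde v\to u,\quad\sqrt\rho\,v\to u\quad\hbox{in }L^2(Q),\qquad
\sqrt\rho\,\nabla\tilde v\rightharpoonup\nabla u\quad\hbox{in }L^2(Q).
\end{equation}
For the last limit, note that $\sqrt\rho\,\nabla\tilde v$ is bounded in $L^2(Q)$
and that $(\sqrt\rho-1)\nabla\tilde v\to0$ in $L^1(Q)$.

\medskip\noindent\emph{Step 3. The equation.}
By \eqref{eq:sqrt} and \eqref{eq:conv},
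$$m\to u,\qquad\rho v\otimes v\to u\otimes u,\qquad
\nabla\rho\otimes v=2\nabla\sqrt\rho\otimes\sqrt\rho\,v\to0
\quad\hbox{in }L^1(Q).$$
By \eqref{eq:B1} and Proposition \ref{p:key}, we have $R\to0$ in $L^1H^{-s-3}$.
Test \eqref{eq:mom} with a smooth divergence-free field $\varphi$ vanishing at
time $T$. Using \eqref{eq:init}, we obtain in the limit
$$\iint u\cdot(\partial_t\varphi+u\cdot\nabla\varphi+\nu\Delta\varphi)
+\int v_0\cdot\varphi(0)=0.$$
So $u$ is a weak solution of \eqref{eq:nse} with datum $\mathsf Pv_0$. Let $\pi$
be its pressure. Using arbitrary test fields supported in $Q$, we get
$$\eps^{-2}\nabla(1-\Delta)^{-s}r\to\partial_tu-\nu\Delta u+\dv(u\otimes u)
=-\nabla\pi\quad\hbox{in }\mathcal D'(Q).$$
Both $r$ and $\pi$ have zero mean, so $-\eps^{-2}(1-\Delta)^{-s}r\to\pi$. Now
\eqref{eq:B1} gives $p[\rho]\to\pi$ in $\mathcal D'(Q)$.

\medskip\noindent\emph{Step 4. The energy inequality.}
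By \eqref{eq:conv} and $0\le G\le CB$, we have $E-G\to\frac12\|u\|_2^2$ in
$L^1(0,T)$. Along a further subsequence, the convergence holds on a set
$\mathcal T\subset(0,T)$ of full measure. For $t_1<t_2$, the identity
\eqref{eq:en} gives
$$(E-G)(t_2)+\nu\int_{t_1}^{t_2}\!\!\int\rho|\nabla\tilde v|^2\le(E-G)(t_1).$$
By weak lower semicontinuity, \eqref{eq:ei} holds for $t_1,t_2\in\mathcal T$. By
the last claim of Proposition \ref{p:key}, it also holds for $t_1=0$ and
$t_2\in\mathcal T$, with $u(0)=\mathsf Pv_0$.

In particular $u\in L^\infty L^2$. The weak formulation then gives a weakly
continuous representative of $u$ with $u(0)=\mathsf Pv_0$. For it, \eqref{eq:ei}
extends to every $t_2$ by weak lower semicontinuity of the norm. Hence $u$ is a
Leray-Hopf solution, and Theorem \ref{t:main} is proved. \qed

\subsection{Stability and the proof of Theorem \ref{t:reg}}

We now take $\Pi[\rho]=r$, $\mu=1$, and a fixed smooth divergence-free $v_0$. The
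estimates of Section \ref{s:cong} hold for all smooth solutions. In particular,
\begin{equation}\label{eq:EG}
\sup_tI+\int_0^T(E+G)\,dt\le C.
\end{equation}
The next lemma gives both the rate and the uniqueness.

\begin{lemma}\label{l:stab}
Let $(\rho,v)$ be a smooth solution. Let $w,\bar v$ be smooth vector fields and
$q,e$ smooth functions, with $w(0)=0$, $\int q=0$, and
\begin{equation}\label{eq:diff}
\mathcal Lw=\eps^{-2}\nabla q-w\cdot\nabla\bar v,\qquad
\partial_tq+\dv(\rho w+q\bar v)+\nu\Delta q=e.
\end{equation}
Assume one of the following:
\begin{itemize}
\item[(a)] $\|\bar v\|_{L^\infty W^{1,\infty}}\le\Lambda$;
\item[(b)] $\|\bar v\|_{L^\infty H^1}\le\Lambda$ and $1/2\le\rho\le2$ on $Q$.
\end{itemize}
Put $\delta=\eps^{-1}(\|q(T)\|_2+\|e\|_{L^\infty L^2})$. There are $\eps_1,C>0$,
depending only on $\Lambda,\nu,T,v_0$, such that for $\eps\le\eps_1$,
$$\iint\big(\rho|w|^2+\rho|\nabla w|^2+\eps^{-2}|\nabla q|^2\big)\le C\delta^2.$$
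\end{lemma}

\begin{proof}
Define
$$E_1=\frac12\int\rho|w|^2,\quad G_1=\frac{\|q\|_2^2}{2\eps^2},\quad
D_1=\int\rho|\nabla w|^2+\frac{\|\nabla q\|_2^2}{\eps^2},$$
and
$$\mathcal E=E_1(T)+G_1(0)+\int_0^T(E_1+D_1)\,dt.$$
The computation that gave \eqref{eq:en} now gives
$$(E_1-G_1)'+\nu D_1=-\int\rho\,w\cdot(w\cdot\nabla\bar v)
+\frac1{2\eps^2}\int q^2\,\dv\bar v-\frac1{\eps^2}\int eq.$$
The right side is at most $\frac\nu2D_1+L(E_1+G_1)+\delta^2$, with
$L=L(\Lambda,\nu)$. This is immediate in case (a). In case (b), it follows from
$\|f\|_4^2\le C\|f\|_2^{1/2}\|f\|_{H^1}^{3/2}$ for $f=w$ and $f=q$, and Young's
inequality.

Write $E_1+G_1=(E_1-G_1)+2G_1$, multiply by $e^{-Lt}$, and integrate. Since
$E_1(0)=0$,
$$e^{-Lt}(E_1-G_1)(t)+G_1(0)+\frac\nu2\int_0^te^{-L\tau}D_1\,d\tau
\le2L\int_0^TG_1\,d\tau+T\delta^2.$$
Use this at $t=T$, where $G_1(T)\le\delta^2$, and also integrate it over
$t\in[0,T]$. We obtain
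\begin{equation}\label{eq:stab1}
\mathcal E\le C\int_0^TG_1\,dt+C\delta^2.
\end{equation}

It remains to estimate the low modes of $q$. By \eqref{eq:cons},
\begin{align*}
\partial_t(\rho w)-\nu\Delta(\rho w)-\eps^{-2}\nabla q
={}&\eps^{-2}r\nabla q-\rho w\cdot\nabla\bar v\\
&-\dv(\rho v\otimes w+2\nu\nabla\rho\otimes w).
\end{align*}
In both cases, $\|\sqrt\rho\,\nabla\bar v\|_2+\|\bar v\|_2\le C$. Hence the
Cauchy-Schwarz and Poincar\'e inequalities bound the $L^1(\T)$ norms of
$$\rho w,\quad\eps^{-2}r\nabla q,\quad\rho w\cdot\nabla\bar v,\quad
\rho v\otimes w,\quad\nabla\rho\otimes w,\quad\eps^{-1}q,\quad\eps^{-1}q\bar v$$
by $C(1+E+G)^{1/2}(E_1+D_1)^{1/2}$. For $k\ne0$, take
$$\xi=i|k|^{-1}k\cdot\widehat{(\rho w)}_k,\qquad y=\hat q_k/\eps,\qquad
\omega=2\pi|k|/\eps.$$
As in \eqref{eq:modes}, Lemma \ref{l:ode} applies, with
$$h=C_k(1+E+G)^{1/2}(E_1+D_1)^{1/2}+\delta,\qquad b^2\le C(\mathcal E+\delta^2).$$
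By \eqref{eq:EG}, we have $\|h\|_{L^1}^2\le C_k(\mathcal E+\delta^2)$. So
$\|y\|_{L^2}^2\le C_k\eps(\mathcal E+\delta^2)$. Splitting the modes at $|k|=N$
gives
$$\int_0^TG_1\,dt\le N^{-2}\mathcal E+C_N\eps(\mathcal E+\delta^2).$$
Insert this in \eqref{eq:stab1}, choose $N$ large, and then $\eps_1$ small. We
conclude that $\mathcal E\le C\delta^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:reg}]
(1) Let $T<T^*$, and let $(\rho,v)$ be any smooth solution. One exists by Theorem
\ref{t:exist}. The system \eqref{eq:diff} holds with
$$\bar v=u,\quad w=v-u,\quad q=r+\eps^2\pi,\quad
e=\eps^2\big(\partial_t\pi+\dv(\pi u)+\nu\Delta\pi\big),$$
and $\delta\le C\eps$. Since $p=p[\rho]=\pi-\eps^{-2}q$ has zero mean, case (a) of
Lemma \ref{l:stab} gives, for small $\eps$,
\begin{equation}\label{eq:rate}
\iint\rho\big(|v-u|^2+|\nabla(v-u)|^2\big)\le C\eps^2,\qquad\|p\|_{L^2H^1}\le C.
\end{equation}

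Next, we remove the weight $\rho$. Step 1 of Section \ref{s:proof} applies to
every sequence of solutions. So the limits $|\mathcal N|\to0$ and
$\|r\|_{L^\infty L^2}\to0$ are uniform over all solutions.

Let $V(t)=\|v(t)\|_{H^1}^2$ and $V_0=(1+\|u\|_{L^\infty H^1})^2$. Then
$V(0)\le V_0$. By \eqref{eq:rate}, the set where $V>V_0$ has measure at most
$|\mathcal N|+C\eps^2$. Multiply the equation of $v$ by $v-\Delta v$, and use
$\|v\cdot\nabla v\|_2\le CV^{3/4}\|\Delta v\|_2^{1/2}$. This gives
$$V'\le C(1+V)^3+C\|\nabla p\|_2^2.$$
By \eqref{eq:rate}, there are $\tau_0,V_1>0$, independent of $\eps$, such that
$V(t_0)\le V_0$ implies $V\le V_1$ on $[t_0,t_0+\tau_0]\cap[0,T]$. Once
$|\mathcal N|+C\eps^2<\tau_0$, these intervals cover $[0,T]$. Thus $v$ is bounded
in $L^\infty H^1$, and so in $L^\infty L^6$.

By Duhamel's formula,
$$r(t)=\int_t^Te^{\nu(\tau-t)\Delta}\,\dv(\rho v)(\tau)\,d\tau.$$
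The operator $e^{\nu\tau\Delta}\dv$ maps $L^6$ into $L^\infty$ with norm
$O(\tau^{-3/4})$, and into $C^{1/4}(\T)$ with norm $O(\tau^{-7/8})$. The first
bound and the singular Gronwall inequality show that $\rho$ is bounded. The second
then shows that $\rho$ is bounded in $L^\infty C^{1/4}$. Since $r\to0$ in
$L^\infty L^2$, it follows that $\rho\to1$ uniformly on $Q$.

For small $\eps$, every solution therefore has $1/2\le\rho\le2$, and
\eqref{eq:rate} gives the stated estimates. If $(\bar\rho,\bar v)$ is a second
solution, then \eqref{eq:diff} holds with $w=v-\bar v$, $q=\rho-\bar\rho$, and
$e=0$. Here $\delta=0$, so case (b) of Lemma \ref{l:stab} shows that the two
solutions coincide for small $\eps$.

(2) Let $T\ge T^*$, and suppose that $p[\rho^\eps]$ is bounded in $L^2L^4$ along
some sequence $\eps\to0$. By Theorem \ref{t:main}, a subsequence converges to a
Leray-Hopf solution with pressure $\pi\in L^2L^4$. This solution coincides with
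$u$ on $[0,T^*)$. We now use the standard pressure estimate, compare \cite{BG}. On
$[0,T^*)$,
\begin{align*}
\frac14\frac d{dt}\|u\|_4^4+\nu\int|u|^2|\nabla u|^2
&\le2\int|\pi||u|^2|\nabla u|\\
&\le\nu\int|u|^2|\nabla u|^2+\frac1\nu\|\pi\|_4^2\|u\|_4^2.
\end{align*}
Hence $\|u(t)\|_4^2\le\|v_0\|_4^2+2\nu^{-1}\|\pi\|_{L^2L^4}^2$ for $t<T^*$. This
contradicts $T^*\le T<\infty$.
\end{proof}

\section{Further remarks}

\subsection{Regularity}
In the setting of Theorem \ref{t:reg}, the identity \eqref{eq:en2} always gives
$\|\nabla\rho^\eps\|_{L^2(Q)}=O(\eps)$. The theorem says that this improves to
$O(\eps^2)$ if and only if $T<T^*$. This restates the regularity problem for
\eqref{eq:nse} in terms of smooth equilibria, and does not decide it. We also do
not know whether the limits in Theorem \ref{t:main} satisfy the local energy
inequality of \cite{CKN}, because our estimates do not control the flux
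$\rho|v|^3$.

\subsection{The growth condition}
For the homogeneous cost $\rho^{1+\beta}$, the equations \eqref{eq:ls} on
$\mathbb R^3$ are invariant under
$$(\rho,v)\mapsto(a^{2/(1+\beta)}\rho,\ av)(a^2t,ax),\qquad a>0.$$
The dissipation $\iint\rho|\nabla v|^2$ is then multiplied by
$a^{(1-\beta)/(1+\beta)}$. So $\beta<1$ is the whole energy-subcritical range of
growth. We do not know whether Theorem \ref{t:exist} holds for $\beta\ge1$ and
rotational data.

\subsection{The exact equations as games}
Proposition \ref{p:game} also covers the two fluid systems that motivated
\cite{LS}, at the level of smooth solutions and for sufficiently large $\lambda$.
\begin{itemize}
\item Take $n=\nu$ and $\mu=1$, and let $p$ be any smooth function. Then $(1,v)$
is an equilibrium exactly when $(v,p)$ solves \eqref{eq:nse} with datum $v_0$. So
$-p$ is the price that keeps the crowd uniform.
\item Take $n[\rho]=\nu/\rho$ and $p[\rho]=\int_1^\rho P'(z)z^{-1}dz$ for a smooth
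pressure law $P$. Then $\Delta(n\rho)=0$, and \eqref{eq:gen} becomes the
compressible NSE in the form written in \cite{LS},
$$\rho(\partial_tv+v\cdot\nabla v)=\nu\Delta v-\nabla P(\rho),\qquad
\partial_t\rho+\dv(\rho v)=0.$$
Thus an interpretation as a game does not require changing the continuity
equation. We make no existence claim in this case.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{ACLZ} M. Arnaudon, A. B. Cruzeiro, C. L\'eonard, and J.-C. Zambrini.
An entropic interpolation problem for incompressible viscous fluids.
\emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 56:2211--2235, 2020.

\bibitem{Aro} D. G. Aronson. Non-negative solutions of linear parabolic equations.
\emph{Ann. Scuola Norm. Sup. Pisa}, 22:607--694, 1968.

\bibitem{BG} L. C. Berselli and G. P. Galdi. Regularity criteria involving the
pressure for the weak solutions to the Navier-Stokes equations.
\emph{Proc. Amer. Math. Soc.}, 130:3585--3595, 2002.

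\bibitem{CKN} L. Caffarelli, R. Kohn, and L. Nirenberg. Partial regularity of
suitable weak solutions of the Navier-Stokes equations.
\emph{Comm. Pure Appl. Math.}, 35:771--831, 1982.

\bibitem{CLLP} P. Cardaliaguet, J.-M. Lasry, P.-L. Lions, and A. Porretta.
Long time average of mean field games.
\emph{Netw. Heterog. Media}, 7:279--301, 2012.

\bibitem{CMS} P. Cardaliaguet, A. R. M\'esz\'aros, and F. Santambrogio.
First order mean field games with density constraints: pressure equals price.
\emph{SIAM J. Control Optim.}, 54:2672--2709, 2016.

\bibitem{CI} P. Constantin and G. Iyer. A stochastic Lagrangian representation of
the three-dimensional incompressible Navier-Stokes equations.
\emph{Comm. Pure Appl. Math.}, 61:330--345, 2008.

\bibitem{CS} A. B. Cruzeiro and E. Shamarova. Navier-Stokes equations and
forward-backward SDEs on the group of diffeomorphisms of a torus.
\emph{Stochastic Process. Appl.}, 119:4034--4060, 2009.

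\bibitem{DQT} F. Delbaen, J. Qiu, and S. Tang. Forward-backward stochastic
differential systems associated to Navier-Stokes equations in the whole space.
\emph{Stochastic Process. Appl.}, 125:2516--2561, 2015.

\bibitem{Eva} L. C. Evans. Adjoint and compensated compactness methods for
Hamilton-Jacobi PDE. \emph{Arch. Ration. Mech. Anal.}, 197:1053--1088, 2010.

\bibitem{GSR} F. Golse and L. Saint-Raymond. The Navier-Stokes limit of the
Boltzmann equation for bounded collision kernels.
\emph{Invent. Math.}, 155:81--161, 2004.

\bibitem{Hop} E. Hopf. \"Uber die Anfangswertaufgabe f\"ur die hydrodynamischen
Grundgleichungen. \emph{Math. Nachr.}, 4:213--231, 1951.

\bibitem{HMC} M. Huang, R. P. Malham\'e, and P. E. Caines. Large population
stochastic dynamic games: closed-loop McKean-Vlasov systems and the Nash certainty
equivalence principle. \emph{Commun. Inf. Syst.}, 6:221--251, 2006.

\bibitem{HM} X. Huang and W. Meng. On the large-time behavior of strong solutions
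to the generalized compressible Navier-Stokes-Korteweg system in 2D and 3D for
arbitrarily large initial data. arXiv:2608.10546, 2026.

\bibitem{HMZ} X. Huang, W. Meng, and X. Zhang. Global regularity of the
multi-dimensional compressible Navier-Stokes-Korteweg system with large initial
data. arXiv:2602.00455, 2026.

\bibitem{Jun} A. J\"ungel. Global weak solutions to compressible Navier-Stokes
equations for quantum fluids. \emph{SIAM J. Math. Anal.}, 42:1025--1045, 2010.

\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov, and N. N. Ural'tseva.
\emph{Linear and Quasilinear Equations of Parabolic Type}.
American Mathematical Society, 1968.

\bibitem{LL} J.-M. Lasry and P.-L. Lions. Mean field games.
\emph{Jpn. J. Math.}, 2:229--260, 2007.

\bibitem{Ler} J. Leray. Sur le mouvement d'un liquide visqueux emplissant l'espace.
\emph{Acta Math.}, 63:193--248, 1934.

\bibitem{LiLiu} X.-D. Li and G. Liu. On the Navier-Stokes equations and the
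Hamilton-Jacobi-Bellman equation on the group of volume preserving
diffeomorphisms. arXiv:2403.15997, 2024.

\bibitem{LM} P.-L. Lions and N. Masmoudi. Incompressible limit for a viscous
compressible fluid. \emph{J. Math. Pures Appl.}, 77:585--627, 1998.

\bibitem{LS} T. Luo and Q. Song. From mean field games to Navier-Stokes equations.
arXiv:2107.02657, 2021.

\bibitem{QY} J. Quastel and H.-T. Yau. Lattice gases, large deviations, and the
incompressible Navier-Stokes equations. \emph{Ann. of Math.}, 148:51--108, 1998.

\bibitem{RRS} J. C. Robinson, J. L. Rodrigo, and W. Sadowski.
\emph{The Three-Dimensional Navier-Stokes Equations: Classical Theory}.
Cambridge University Press, 2016.

\end{thebibliography}

\end{document}
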